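# Sketching with Test Scores and Team Selection without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider teams whose output is an arbitrary monotone, symmetric, $[0,1]$-valued function of independent individual performances. No diminishing returns are assumed, so members may be complements.

Our first result concerns sketching. If the $k$ members are drawn independently from a population, one scale of $O(\varepsilon^{-2}\log^2k)$ grades serves all production functions: the number of members in each grade predicts the output with mean absolute error $\varepsilon$, for any $\varepsilon\ge1/k$. For small $\varepsilon\ge k^{-1/4}$, this number of grades is optimal up to a constant factor among scales that do not depend on the production function. Polylogarithmically many grades also suffice for any fixed number of skills, if their joint density is bounded above and below relative to a product distribution.

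Our second result concerns selection from an arbitrary pool of $n$ single-skill agents, with $w$ extra hires. For $C\sqrt{k/\varepsilon}\log^2k\le w\le k$, quantile scores yield a list of $n^{O((k/w)\log^2k)}$ teams. For every production function, some listed team is within an additive $\varepsilon$ of the best team of size $k$. The exponent is optimal up to logarithmic factors for algorithms with black-box access to the production function.

## 1 Introduction

Employers and online labour platforms assess people one at a time and then put them to work in groups. Kleinberg and Raghu [KR15] asked when individual tests are enough to assemble a good team. In their model, agent $i$ has an independent random performance $X_i$, and a production function $g$ maps the performances of a team to its output. The team selection problem is

$$\text{maximize } u(S)=\mathbf E[g(\{X_i:i\in S\})]\quad\text{subject to } |S|=k.\tag{1}$$

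Sekar, Vojnovic and Yun [SVY16] approached this problem by sketching $u$ with test scores. For submodular production satisfying two further conditions, they obtained a constant-factor algorithm for (1). They also obtained logarithmic factors for sketching and for assignment to several projects. They asked what test scores can do outside this class, for agents with several skills, and when only observed performances are available.

**Production without Diminishing Returns.** Many teams exist because their members are complements. A project may need ten competent members, be limited by its $k$-th best member, or succeed only if total output reaches a target. None of these objectives is submodular. Each is *monotone*, since better performance never hurts, and *symmetric*, since it does not matter who delivered which performance. Apart from boundedness, these will be our only assumptions on $g$.

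**Order and Symmetry in Place of Submodularity.** Such a function can combine conditions on all $k$ order statistics in an arbitrary monotone way. Nevertheless, once the other members are fixed, the performances of one member that make the team succeed form a half-line. Symmetry ensures that all members share this influence equally. We show that these two facts force every such function to be stable under turnover, and to depend essentially on very few counts.

**Summary of Contributions.** For teams drawn independently from a population, $O(\varepsilon^{-2}\log^2k)$ grades sketch all monotone symmetric production functions at once (Theorem 1). We prove a matching lower bound for scales chosen without knowledge of the function (Theorem 2). As a consequence of the upper bound, an unknown production function can be learned from observed teams (Corollary 1). The sketch extends to several skills under a bounded-density condition (Theorem 3).

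For an arbitrary single-skill pool, we determine the trade-off between extra hires and search. For fixed $\varepsilon$, and $w$ between roughly $\sqrt k$ and $k$, matching the optimum with $w$ extra hires takes $\exp(\tilde\Theta(k/w))$ evaluations of $g$ (Theorems 4 and 5). Here $\tilde\Theta$ hides logarithms of $n$ and $k$. Thus hiring one percent more people makes (1) solvable in quasi-polynomial time. With two competing projects, no such result is possible (Claim 1).

The guarantees differ in form from those of [SVY16]. Our errors are additive, our sketch holds on average over teams, and our selection algorithm exceeds the cardinality constraint. In return, the error is arbitrarily small and the class of functions is far larger.

**Related Work.** Test scores were extended to budget constraints in [LVY21]. Vojnovic and Wang [VW22] give constant-factor sketches with $O(k\log k)$ support points per agent, for subadditive or submodular functions with additional structure. Approximation schemes are known for the expected maximum and for sums of top order statistics [MNPR20, Liu26]. Already for the second-highest performance, a polynomial-time constant-factor algorithm would contradict the planted clique hypothesis [MNPR20]. Comparing a slightly larger group with an optimal one follows Bulow and Klemperer [BK96]. Poisson approximation was used for particular objectives in [LY13, GXZ24].

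Theorem 1 is a junta theorem in which counts take the place of coordinates; compare [FV14] for submodular functions. Domain reductions for monotone functions without symmetry use polynomially many levels per coordinate [HY22]. Lemma 1 is an analogue of Peres's noise stability theorem for weighted majority [Per04], and its proof adapts the semigroup method of Ledoux [Led94]. Theorem 2 adapts Talagrand's random monotone formula [Tal96]. Our query lower bounds hide a solution near a threshold, as in [NS06].

**Outline of the Paper.** Section 2 gives the model and two general lemmas. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Model and Preliminary Results

All sets and functions are measurable, and $k\ge3$.

### 2.1 Monotone Symmetric Production

Performances lie in a partially ordered space $\Omega$. For one skill $\Omega\subseteq\mathbb R$, and for $d$ skills $\Omega\subseteq\mathbb R^d$ with the coordinatewise order. A *production function* maps finite multisets in $\Omega$ to $[0,1]$, and does not decrease when an entry is raised or added. We write $\mathrm{OPT}$ for the optimum of (1).

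For one skill, let $C_x(t)$ be the number of entries of $x$ that are at least $t$. We say that $y$ *dominates* $x$ if $C_y(t)\ge C_x(t)$ for all $t$. In that case $g(y)\ge g(x)$ for every production function $g$.

### 2.2 Populations and Gradings

In the sketching results, the members of a team are drawn independently from a population, and each then performs according to their own distribution. The vector $X=(X_1,\dots,X_k)$ therefore has independent entries with a common law $\mu$. The replicated teams of [SVY16] are a special case.

A *grading* is a partition of $\Omega$ into finitely many grades. The *histogram* $H$ of a team lists the number of members in each grade, so it is a sum of individual test results.

### 2.3 Theoretical Framework: From Up-Sets to Production Functions

A set $U\subseteq\Omega$ is an *up-set* if $x\in U$ and $y\ge x$ imply $y\in U$. Write $V(U)=\mu(U)(1-\mu(U))$. The next two conditions concern one agent and do not involve $g$.

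**Definition 1.** A mean-zero function $\omega\in L^2(\mu)$ is a *$k$-weight* if every up-set $U$ satisfies
$$\sqrt{V(U)}\le\int_U\omega\,d\mu+k^{-1/2}.$$
We then write $W=1+\|\omega\|_2$.

**Definition 2.** Let $Z\sim\mu$, and let $Z'$ be a fresh draw from $\mu$ conditioned on having the same grade as $Z$. The grading is *$(\gamma,\eta)$-fine* if every up-set $U$ satisfies
$$\Pr[Z\in U,\ Z'\notin U]\le\gamma V(U)+\eta.$$

Let $X^\rho$ be obtained from $X$ by replacing each entry, independently with probability $\rho$, by a fresh draw from $\mu$.

**Lemma 1.** *If $\mu$ has a $k$-weight, then every production function satisfies*
$$\mathbf E|g(X)-g(X^\rho)|\le2W\sqrt\rho.$$

**Lemma 2.** *Suppose also that the grading is $(\gamma,\eta)$-fine, with $0<\gamma\le1$. Then $h(H)=\mathbf E[g(X)\mid H]$ satisfies*
$$\mathbf E|g(X)-h(H)|\le8(W\sqrt\gamma+k\eta).$$
*The same bound holds for $\mathbf E(g(X)-P(H))^2$, for some polynomial $P$ of degree at most $1/\gamma$.*

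## 3 Approximation Guarantees of Test Scores

### 3.1 Sketching

We grade a performance by its percentile $\xi\in(0,1)$ in the population, breaking ties at random. The grade boundaries are equally spaced on the log-odds scale $\ln(\xi/(1-\xi))$.

**Theorem 1.** *Let $\mu$ be any distribution on $\mathbb R$, and let $1/k\le\varepsilon\le1$. There is a grading into $O(\varepsilon^{-2}\log^2k)$ percentile intervals such that, for every production function $g$, some function $h$ satisfies*
$$\mathbf E|g(X)-h(H)|\le\varepsilon.$$
*Moreover, some polynomial $P$ of degree $O(\varepsilon^{-2}\log k)$ satisfies $\mathbf E(g(X)-P(H))^2\le\varepsilon$.*

To sketch the set function $u$, let $v(S)$ be the expectation of $h(H)$ given the members of $S$. It depends on each agent only through that agent's grade probabilities. By Jensen's inequality, $\mathbf E|u(S)-v(S)|\le\varepsilon$ over the draw of the team. Averaging over teams is unavoidable here, since two deterministic teams within one grade can have outputs $0$ and $1$.

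**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $k$ and $k^{-1/4}\le\varepsilon\le c$. Let $\mu$ be uniform on $[0,1]$. Let $\sigma(X)$ be either*

*(a) the histogram of any grading with at most $c\varepsilon^{-2}\ln^2k$ grades, or*

*(b) any statistic of $X$ with at most $c\varepsilon^{-2}\ln^2k$ bits.*

*Then some $\{0,1\}$-valued production function has $\mathbf E|g(X)-h(\sigma(X))|>\varepsilon$ for every $h$.*

The proofs also determine the effect of turnover. For uniform $\mu$ and $k^{-1/2}\le\rho\le1/10$,
$$\sup_g\mathbf E|g(X)-g(X^\rho)|=\Theta\big(\min\{1,\sqrt{\rho\log k}\}\big).\tag{2}$$

The production function need not be known.

**Corollary 1.** *In the setting of Theorem 1, the histograms and outputs of $k^{O(\varepsilon^{-2}\log\log k)}$ independent teams suffice to compute a predictor of $g(X)$ with expected squared error $O(\varepsilon)$. The running time has the same form.*

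**Theorem 3.** *Fix $d$ and $\kappa$. Let $\mu$ be a distribution on $\mathbb R^d$ whose density relative to some product distribution lies in $[1/\kappa,\kappa]$. For $1/k\le\varepsilon\le1$, the first conclusion of Theorem 1 holds for a grading that divides each skill into $O_{d,\kappa}(\varepsilon^{-2}\log^{d+1}k)$ levels.*

For example, let abilities have an arbitrary distribution on $[-R,R]^d$, and let performance be ability plus independent standard logistic noise in each skill. The logistic log-density is $1$-Lipschitz, so the theorem applies with $\kappa=e^{dR}$.

### 3.2 Team Selection

We now fix $n\ge k$ agents with arbitrary independent performances $X_i\ge0$. There is no population assumption. The *quantile score* of agent $i$ at level $q\in(0,1]$ is
$$a_i(q)=\max\{t:\Pr[X_i\ge t]\ge q\}.$$
Given $\varepsilon\in(0,1)$ and the number $w$ of extra hires, put
$$L=\lceil\log_2(4k/\varepsilon)\rceil,\qquad b=\lfloor w/(L+1)\rfloor,\qquad J=\lceil20k/b\rceil.$$
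We use the scores at the levels $2^{-l/J}$, $0\le l\le JL$. Let $p_i(t)$ be the largest of these levels $q$ with $a_i(q)\ge t$, or zero if there is none. Define
$$\Psi_j(S,t)=\sum_{i\in S}\big\lfloor J\min\{2^jp_i(t),1\}\big\rfloor.$$

A *profile* assigns to each pair $(j,c)$, with $0\le j\le L$ and $1\le c\le J$, either a blank or a score value $t_{j,c}$ occurring in the pool. A team $S$ *meets* the profile if $\Psi_j(S,t_{j,c})\ge ck$ for all non-blank pairs.

> **Algorithm 1: A Shortlist of Teams**
>
> For each profile:
> 1. Find a team $T_0$ of size $k$ that meets it. If there is none, skip the profile.
> 2. For $j=0,\dots,L$, let $T^j$ consist of the $b$ agents outside $T_0$ with the highest scores $a_i(2^{-j})$, or all of them if there are fewer.
> 3. Add $T=T_0\cup T^0\cup\dots\cup T^L$ to the list.

**Theorem 4.** *There is a constant $C$ such that the following holds when $C\sqrt{k/\varepsilon}\,\ln^2k\le w\le k$. Algorithm 1 uses $O((k/w)\log^2k)$ scores per agent, runs in time $n^{O((k/w)\log^2k)}$, and lists teams of size at most $k+w$. For every team $S$ of size $k$, there is a listed team $T$ and a coupling under which the performances of $T$ dominate those of $S$ with probability at least $1-\varepsilon$.*

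The list is computed without reference to $g$. Choosing from it requires only further individual tests and evaluations of $g$.

**Corollary 2.** *Under the same conditions, suppose that we can evaluate $g$ and have $O(\varepsilon^{-2}(k/w)\log^2k\log n)$ sample performances of each agent. Then in time $n^{O((k/w)\log^2k)}$ we can find a team $T$ of size at most $k+w$ with $\mathbf E\,u(T)\ge\mathrm{OPT}-2\varepsilon$.*

**Theorem 5.** *There is a constant $c>0$ such that the following holds whenever $w\ge0$ and $k/(w+\sqrt k)\ge1/c$. There are at most $2k^{3/2}$ agents with known distributions, and a family of production functions with $\mathrm{OPT}\ge0.9$, with this property. Any randomized algorithm that achieves expected value $1/2$ on every function in the family, using at most $k+w$ agents, makes at least $2^{ck/(w+\sqrt k)}$ evaluations of $g$ in the worst case.*

In particular, $2^{\Omega(\sqrt k)}$ evaluations are needed without extra hires.

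### 3.3 Welfare Maximization

Algorithm 1 relies on strong agents left outside the team. A second project can use them all, and the guarantee then fails.

**Claim 1.** *For even $k$, there is a family of instances with $2k$ deterministic agents and two projects, in which two disjoint teams of size $k$ achieve total output $2$. Any algorithm making at most $Q$ evaluations has expected total output at most $1+(Q+1)2^{-k/2}$ on some instance, whatever team sizes it uses.*

## 4 Conclusion

Monotonicity and symmetry are enough for test scores to sketch typical teams and, with a few extra hires, to select near-optimal ones. Three questions remain. Is the bound $2^{\Omega(\sqrt k)}$ tight, up to logarithms in the exponent, when $w=0$? What is the right number of grades for $d\ge2$ skills? Can Corollary 1 be made polynomial for fixed $\varepsilon$?

## References

[BK96] J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.

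[FV14] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. arXiv:1307.3301.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[GXZ24] N. Gravin, Y. E. Xu and R. Zhou. Bidder selection problem in position auctions: A fast and simple algorithm via Poisson approximation. *WWW*, 2024.

[HY22] N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. *ICALP*, 2022.

[KR15] J. Kleinberg and M. Raghu. Team performance with test scores. *EC*, 2015.

[Led94] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.

[Liu26] Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685.

[LVY21] D. Lee, M. Vojnovic and S.-Y. Yun. Test score algorithms for budgeted stochastic utility maximization. arXiv:2012.15194.

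[LY13] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[MNPR20] A. Mehta, U. Nadav, A. Psomas and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. *NeurIPS*, 2020.

[NS06] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Economic Theory*, 2006.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Per04] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

[SVY16] S. Sekar, M. Vojnovic and S.-Y. Yun. Sketching with test scores and submodular maximization. arXiv:1605.07172. Later titled *A test score based approach to stochastic submodular optimization*.

[Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[VW22] M. Vojnovic and Y. Wang. Sketching stochastic valuation functions. arXiv:2202.00190.

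## A Verifying the Conditions for Percentile Gradings

**Lemma 3.** *Let $\mu$ have a density $f\in[1/\kappa,\kappa]$ on $(0,1)^d$.*

*(i) There is a $k$-weight with $\|\omega\|_2\le\frac52\kappa\big(\frac14\ln(e\kappa d^2k)\big)^{d/2}$.*

*(ii) For $\gamma,\eta\in(0,1/2]$, there is a $(\kappa^2d\gamma,\kappa d\eta)$-fine grading that divides each coordinate into $2\lceil\gamma^{-1}\ln(1/\eta)\rceil+2$ intervals.*

*Proof.* We first work with Lebesgue measure and then account for $f$.

**Weight.** Let $\omega_+(x)=\prod_j(2\sqrt{1-x_j})^{-1}$ and $\omega_-(x)=\prod_j(2\sqrt{x_j})^{-1}$. Both integrate to one. Every nondecreasing $\varphi\ge0$ satisfies
$$\|\varphi\|_2\le\int\varphi\,\omega_+.$$
For $d=1$, this is an equality for indicators of up-sets, and it follows for general $\varphi$ from Minkowski's inequality over level sets. For larger $d$, apply it one coordinate at a time. By reflection, the same inequality holds for nonincreasing $\varphi$ and $\omega_-$.

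Hence an up-set $U$ of volume $p$ satisfies
$$\int_U(\omega_+-\omega_-)\ge\sqrt p+\sqrt{1-p}-1=\frac{2\sqrt{p(1-p)}}{\sqrt p+\sqrt{1-p}+1}\ge\tfrac45\sqrt{p(1-p)}.$$

Truncate each factor of $\omega_\pm$ at $1/(2\sqrt\tau)$, where $\tau=1/(\kappa d^2k)$. A truncated factor has integral $1-\sqrt\tau/2$ and squared norm $\frac14\ln(e/\tau)$. Each product therefore loses at most $d\sqrt\tau/2$ of its integral. Let $\omega_0$ be $5/4$ times the difference of the truncated products. It has mean zero, and
$$\int_U\omega_0\ge\sqrt{p(1-p)}-(\kappa k)^{-1/2},\qquad\|\omega_0\|_2\le\tfrac52\big(\tfrac14\ln(e/\tau)\big)^{d/2}.$$

**Grading.** Cut $(0,1)$ where $\ln(x/(1-x))=j\gamma$, for $|j|\le\lceil\gamma^{-1}\ln(1/\eta)\rceil$. If $U=(s,1)$, then $\Pr[Z\in U,Z'\notin U]$ is at most a quarter of the length of the interval containing $s$. That length is at most $\eta$ for the two end intervals, and at most $\gamma e^\gamma s(1-s)$ for the others. So this grading is $(\gamma,\eta)$-fine.

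For the product grading, pass from $Z$ to $Z'$ one coordinate at a time. Step $j$ leaves $U$ with probability at most $\gamma\,\mathbf E\,\mathrm{Var}_j(1_U)+\eta\le\gamma\,\mathrm{Var}(1_U)+\eta$, where $\mathrm{Var}_j$ is the variance in coordinate $j$. The product grading is thus $(d\gamma,d\eta)$-fine.

**Change of measure.** The quantity $V(U)$ is the least mean squared error in approximating $1_U$ by a constant. Likewise, $\Pr[Z\in U,Z'\notin U]$ is the least such error for a function of the grade. Passing to $\mu$ changes each by a factor of at most $\kappa$ in either direction. This proves (ii). It also shows that $\omega=\sqrt\kappa\,\omega_0/f$ is a $k$-weight for $\mu$, with norm at most $\kappa\|\omega_0\|_2$. ∎

## B Proof of Lemmas

We have $g=\int_0^11\{g>s\}\,ds$, and the approximations constructed below are linear in $g$. By Minkowski's inequality, it suffices to treat $\{0,1\}$-valued $g$.

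We use the orthogonal decomposition $g=\sum_{A\subseteq[k]}g_A$ on a product space [OD14, Chapter 8]. Put $v_j=\sum_{|A|=j}\|g_A\|_2^2$ and $T_\rho g(x)=\mathbf E[g(X^\rho)\mid X=x]$. Let $\mathrm{Cov}_i$ and $\mathrm{Var}_i$ refer to coordinate $i$ with the others fixed. The standard identities are
$$T_\rho g=\sum_A(1-\rho)^{|A|}g_A,\qquad\sum_i\mathbf E\,\mathrm{Cov}_i(f,f')=\sum_A|A|\langle f_A,f'_A\rangle.$$

### B.1 Proof of Lemma 1

With $X_2,\dots,X_k$ fixed, $g$ is the indicator of an up-set in $X_1$. Definition 1, symmetry and the Cauchy–Schwarz inequality give
$$\mathbf E\sqrt{\mathrm{Var}_1g}\le\mathbf E[g\,\omega(X_1)]+\frac1{\sqrt k}=\frac1k\mathbf E\Big[g\sum_i\omega(X_i)\Big]+\frac1{\sqrt k}\le\frac W{\sqrt k}.\tag{3}$$

Next fix $x_2,\dots,x_k$, and let $R\subseteq\{2,\dots,k\}$ be the set of resampled coordinates. Let $\varphi_R(x_1)$ be the average of $g$ over the coordinates in $R$. Up to a term independent of $x_1$, we have $T_\rho g=(1-\rho)\mathbf E_R\varphi_R(x_1)$.

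As a function of the coordinates in $R\cup\{1\}$, $g$ is symmetric and has variance at most $1/4$. Its $|R|+1$ first-order components are orthogonal, and each has the variance of $\varphi_R$. Thus $\mathrm{Var}\,\varphi_R\le1/(4(|R|+1))$. Since $|R|$ is binomial, $\mathbf E[1/(|R|+1)]\le1/(k\rho)$. It follows that, at every point,
$$\sqrt{\mathrm{Var}_1T_\rho g}\le\frac{1-\rho}{2\sqrt{k\rho}}.\tag{4}$$

By symmetry, $\sum_jj(1-\rho)^jv_j=k\,\mathbf E\,\mathrm{Cov}_1(g,T_\rho g)$. Combining (3) and (4) gives
$$\sum_jj(1-\rho)^{j-1}v_j\le\frac W{2\sqrt\rho}.\tag{5}$$
Integrating from $0$ to $\rho$,
$$\sum_j\big(1-(1-\rho)^j\big)v_j\le W\sqrt\rho.\tag{6}$$
The left side equals $\frac12\Pr[g(X)\ne g(X^\rho)]$. ∎

### B.2 Proof of Lemma 2

Let $\varphi:\Omega\to[0,1]$ be nondecreasing with mean $m$, and put $\psi=(\varphi-m)|\varphi-m|$. Then $\psi$ is nondecreasing, its range has length at most one, and $\mathbf E|\psi|=\mathrm{Var}\,\varphi$. We use the inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ and apply Definition 2 to the up-sets $\{\psi>s\}$. Since $\int V(\{\psi>s\})\,ds\le\mathbf E|\psi|$, this gives
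$$\mathbf E\,\mathrm{Var}(\varphi\mid\text{grade})\le\mathbf E|\psi(Z)-\psi(Z')|\le2\gamma\,\mathrm{Var}\,\varphi+2\eta.\tag{7}$$

Let $\Pi$ be conditional expectation given the grades of all members. By symmetry, $\Pi g=h(H)$. The function $f=T_\gamma g$ is nondecreasing and takes values in $[0,1]$. Given the grades, the coordinates are still independent. The Efron–Stein inequality $\mathrm{Var}\le\sum_i\mathbf E\,\mathrm{Var}_i$, applied conditionally and followed by (7) and (5), yields
$$\|f-\Pi f\|_2^2\le2\gamma\sum_jj(1-\gamma)^{2j}v_j+2k\eta\le W\sqrt\gamma+2k\eta.$$
By (6), $\|g-f\|_2^2\le W\sqrt\gamma$. Therefore
$$\|g-\Pi g\|_2^2\le\|g-\Pi f\|_2^2\le4W\sqrt\gamma+4k\eta.$$
For Boolean $g$ we have $\mathbf E|g-\Pi g|=2\|g-\Pi g\|_2^2$, which proves the first assertion.

Now let $P=\Pi\sum_{|A|\le1/\gamma}g_A$. By (6), $\sum_{j>1/\gamma}v_j\le2W\sqrt\gamma$. By orthogonality, $\|g-P\|_2^2\le6W\sqrt\gamma+4k\eta$.

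The function $P$ is symmetric, and is a linear combination of indicators that prescribe the grades of at most $1/\gamma$ members. Averaging such an indicator over permutations gives a multiple of a product of falling factorials of the counts. Hence $P$ is a polynomial in $H$ of degree at most $1/\gamma$. ∎

## C Proof of Theorems

### C.1 Proof of Theorems 1 and 3 and Corollary 1

Replace each skill by its percentile under the corresponding marginal of the product distribution, breaking ties at random. For one skill, take that distribution to be $\mu$ itself, so that $\kappa=1$. The percentile vector has density in $[1/\kappa,\kappa]$. Performance is a nondecreasing function of it, so $g$ remains monotone and symmetric.

Lemma 3(i) gives $W^2=O_{d,\kappa}(\log^dk)$. In Lemma 3(ii), choose $\kappa^2d\gamma=(\varepsilon/(16W))^2$ and $\kappa d\eta=\varepsilon/(16k)$. Lemma 2 now gives both theorems.

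For Corollary 1, let $m$ be the number of grades and $D=\Theta(\varepsilon^{-2}\log k)$ the degree bound. The polynomials form a linear space of dimension
$$K\le\binom{m+D}D\le\big(e(m+D)/D\big)^D=k^{O(\varepsilon^{-2}\log\log k)}.$$
For responses in $[0,1]$, consider truncated least squares over a $K$-dimensional space with $N$ samples. Its expected squared distance from the regression function is at most $O(K(1+\log N)/N)$ plus eight times the least squared distance attainable in that space [GKKW02, Theorem 11.3]. Here the regression function is $h$, and both $\|g-h\|_2^2$ and $\|h-P\|_2^2$ are at most $\varepsilon$. Taking $N=\lceil(K/\varepsilon)^2\rceil$ suffices. ∎

### C.2 Proof of Theorem 2

Reverse the order, so that smaller values in $[0,1]$ are better. Let $\ell=\frac13\ln k$. Take an integer $M$ such that $\theta=\ell/M$ lies in $[k^{-3/5},1/10]$. For $0\le j\le M$, define
$$s_j=\tfrac12e^{j\theta-\ell},\qquad N_j=|\{i:X_i\le s_j\}|,\qquad Y_j=\frac{N_j-ks_j}{\sqrt{ks_j}}.$$
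Each $Y_j$ is monotone and symmetric, with $\mathbf EY_j^2\le1$. Note that $k\theta s_0\to\infty$. Below, $c_1,c_2,\dots$ are positive absolute constants.

In case (a), obtain $X'$ by resampling each entry within its grade. In case (b), let $X'$ be a conditionally independent copy of $X$ given $\sigma$. In both cases $X'$ has the law of $X$, and $\sigma(X')=\sigma(X)$.

**Step 1: the statistic leaves the counts uncertain.** Suppose that there are at most $M/4$ grades or bits. We show that
$$\frac1M\sum_{j=1}^M\Pr\big[|Y_j-Y'_j|\ge c_1\sqrt\theta\big]\ge c_1.\tag{8}$$

In case (a), let $\beta_j=\Pr[X_1\le s_j<X'_1]$ and $I_j=(s_{j-1},s_j]$. Then $|I_j|\ge0.95\,\theta s_j$. If $\beta_{j-1}\le\theta s_{j-1}/5$ and $\beta_j\le\theta s_j/5$, then
$$\Pr[X_1\in I_j,\ X'_1\notin I_j]\le\beta_{j-1}+\beta_j<|I_j|/2.$$
Some grade then has more than half its mass in $I_j$. A grade can do this for only one $j$. So at least $3M/8-1\ge M/4$ indices $j\ge1$ have $\beta_j>\theta s_j/5$.

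For such $j$, the difference $N_j-N'_j$ is a sum of independent symmetric $\{0,\pm1\}$ variables. Its variance is $\nu=2k\beta_j\ge1$ and its fourth moment is at most $4\nu^2$. By the Paley–Zygmund inequality, its square is at least $\nu/2$ with probability at least $1/16$. This gives (8).

In case (b), condition on $N_0,\dots,N_{j-1}$ with $N_{j-1}\le3k/4$. The increment $N_j-N_{j-1}$ is binomial with variance at least $k\theta s_j/5$, so its atoms have mass $O((k\theta s_j)^{-1/2})$. For small $c_1$ and large $k$, the conditional probability that $Y_j$ is within $c_1\sqrt\theta$ of a given number is therefore at most $1/16$.

For a fixed vector $y$, consider the event that $N_M\le3k/4$ and that $Y_j$ is this close to $y_j$ for at least $M/2$ indices. A union bound over index sets shows that it has probability at most $2^M16^{-M/2}=2^{-M}$. Summing over the at most $2^{M/4}$ values of $\sigma$, the same event with $y=Y'$ has probability at most $2^{-3M/4}$. Since $\Pr[N_M>3k/4]=o(1)$, (8) follows.

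**Step 2: a random condition.** Put $R=\sqrt{2/c_1}$. A random *literal* is identically true with probability $1/2$. Otherwise it is the condition $Y_j\ge z$, with $j$ uniform in $\{1,\dots,M\}$ and $z$ uniform in $[-2R,2R]$. Let $a(X)\in[1/2,1]$ be the probability that the literal holds at $X$. Let $\delta(X,X')$ be the probability that it holds at exactly one of $X,X'$.

By (8) and Chebyshev's inequality, the expected fraction of indices with $|Y_j|\le R$ and $|Y_j-Y'_j|\ge c_1\sqrt\theta$ is at least $c_1/2$. This fraction is thus at least $c_1/4$ with probability at least $c_1/4$. Hence
$$\Pr[\delta\ge c_2\sqrt\theta]\ge c_1/4.\tag{9}$$

Replacing one entry $x$ by $x'$ changes $a$ by at most $\zeta(x)+\zeta(x')$, where
$$\zeta(x)=\frac1M\sum_{j:\,s_j\ge x}\frac1{\sqrt{ks_j}}\le\frac{3\cdot1\{x\le1/2\}}{\ell\sqrt{k\max\{x,s_0\}}}.$$
Thus $\mathbf E\zeta^2\le9(1+\ell)/(k\ell^2)$, and the Efron–Stein inequality gives $\mathrm{Var}\,a\le36/\ell$.

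Let $\bar a=\mathbf Ea$ and $r=\lfloor c_3\sqrt\ell\rfloor$. Choose $c_3$ so small that $\Pr[|a-\bar a|>1/(4r)]\le c_1/16$. Together with (9), this shows that the following *good event* has probability at least $c_1/8$:
$$\delta\ge c_2\sqrt\theta,\qquad a(X)^r,\ a(X')^r\in[\bar a^r/2,\ 2\bar a^r].$$

**Step 3: a random production function.** Let $g$ be the OR of a Poisson number of terms, with mean $\bar a^{-r}$. Each term is the AND of $r$ independent literals. This is a production function.

Fix a good pair, and assume without loss of generality that $a(X)\ge a(X')$. A literal holds at both points with probability at most $a(X)(1-\delta/2)$. The number of terms true at $X$ but false at $X'$ is therefore Poisson with mean at least $\frac12(1-(1-\delta/2)^r)$. The number true at $X'$ is an independent Poisson variable with mean at most $2$. If the first number is positive and the second is zero, then $g(X)\ne g(X')$.

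Averaging over the pair and over $g$, some $g$ satisfies
$$\Pr[g(X)\ne g(X')]\ge c_4\min\{1,\sqrt{\ell\theta}\}.\tag{10}$$
For every $h$, the left side is at most $2\,\mathbf E|g(X)-h(\sigma(X))|$. Take $M=\lfloor c_5\ell^2/\varepsilon^2\rfloor$ with $c_5$ small. Then $\theta$ is in the required range for large $k$. The right side of (10) exceeds $2\varepsilon$ whenever $\varepsilon<c_4/2$. This proves the theorem.

For the lower bound in (2), take $X'=X^\rho$ and $M=\lceil\ell/\rho\rceil$. Then $\beta_j=\rho s_j(1-s_j)>\theta s_j/5$ for every $j$, so (8) and (10) hold as before. The upper bound follows from Lemmas 1 and 3. ∎

### C.3 Proof of Theorem 4 and Corollary 2

The hypothesis implies that $k$ is large, $\varepsilon\ge1/k$, $L=O(\log k)$ and $J=O((k/w)\log k)$. It also gives
$$b\ge C'\sqrt{k/\varepsilon}\,\ln k,\tag{11}$$
where $C'$ can be made as large as we wish by increasing $C$.

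**Running time.** There are at most $(n(JL+1)+1)^{J(L+1)}$ profiles. For a given profile, each agent contributes an integer vector with at most $J(L+1)$ entries in $\{0,\dots,J\}$. Dynamic programming over the team size and the sum of these vectors performs Step 1 with at most $(k+1)(kJ+1)^{J(L+1)}$ states. Both quantities are $n^{O((k/w)\log^2k)}$.

**Choice of profile.** Fix $S$. Let $t_{j,c}$ be the largest score value with $\Psi_j(S,t_{j,c})\ge ck$, or a blank if there is none. The team $S$ meets this profile, so the algorithm finds some $T_0$ and lists a team $T$.

The functions $p_i$ are nonincreasing, left-continuous, and jump only at score values. Hence $\Psi_j(T_0,t)\ge\Psi_j(S,t)-k$ for all $j$ and $t$. Removing the floors gives
$$\sum_{i\in T_0}\min\{p_i(t),2^{-j}\}\ge\sum_{i\in S}\min\{p_i(t),2^{-j}\}-\frac{2k}J2^{-j}.\tag{12}$$

Let $A=S\setminus T$ and $B=T\setminus S$, so that $|A|\le k$ and $|B|\le2k$. We give the common members identical performances, independently of everything else. It remains to make $B$ dominate $A$, and we may assume that $A\ne\emptyset$.

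**A surplus in expectation.** Let $\mathcal T$ be the set of scores of agents in $A$, so $|\mathcal T|\le k^3$. For $t\in\mathcal T$, let $\pi(t)=2^{-j}$ be the least power of two that is at least $\max_{i\in A}p_i(t)$. Here $0\le j\le L$. Define the nonincreasing functions
$$\alpha_i(t)=\min\{1,(1+1/J)p_i(t)\}\quad(i\in A),\qquad\beta_i(t)=\min\{p_i(t),\pi(t)\}\quad(i\in B).$$

Put $j'=\min\{j+1,L\}$. Some agent of $A$ has $p_i(t)\ge2^{-j'}$, and Step 2 passed over this agent. Therefore $T^{j'}$ has $b$ members, all with $p_i(t)\ge2^{-j'}\ge\pi(t)/2$. Adding them to (12) and cancelling the common members gives
$$\sum_B\beta_i(t)\ge\sum_Ap_i(t)+(b/2-2k/J)\pi(t).$$
Also $\sum_A(1+1/J)\alpha_i(t)\le\sum_Ap_i(t)+3k\pi(t)/J$. Since $J\ge20k/b$,
$$\sum_B\beta_i(t)-\sum_A(1+1/J)\alpha_i(t)\ge b\pi(t)/4.\tag{13}$$

**The coupling.** Give each $i\in A\cup B$ a unit-rate Poisson counting process $P_i$, with first arrival $E_i$. Set $\xi_i=1-e^{-E_i}$ and $X_i=a_i(\xi_i)$. As $\xi_i$ is uniform, $X_i$ has the correct law. Put
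$$Z_A(t)=\sum_AP_i\big((1+1/J)\alpha_i(t)\big),\qquad Z_B(t)=\sum_BP_i(\beta_i(t)).$$

With independent processes inside each family, each vector $(Z_A(t))_{t\in\mathcal T}$ and $(Z_B(t))_{t\in\mathcal T}$ has the law of one unit-rate Poisson process read at the corresponding means. Use the same process for both vectors. Then draw each family from its conditional law given its vector. By (13), $Z_B(t)-Z_A(t)$ is Poisson with mean at least $b\pi(t)/4$ for every $t\in\mathcal T$.

Define
$$K_A(t)=|\{i\in A:\xi_i\le\alpha_i(t)\}|,\qquad K_B(t)=|\{i\in B:\xi_i\le\beta_i(t)\}|.$$
Every agent counted by $K_B(t)$ performs at least $t$. Except with probability $k2^{-L}\le\varepsilon/4$, all $i\in A$ have $\xi_i>2^{-L}$. On this event, for any real $s$, the inequality $X_i\ge s$ implies $p_i(s)>0$ and $\xi_i\le2^{1/J}p_i(s)\le(1+1/J)p_i(s)$. Such an agent is counted by $K_A(t)$, where $t$ is the least element of $\mathcal T$ with $t\ge s$. It therefore suffices to prove $K_A(t)\le K_B(t)$ on $\mathcal T$.

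Put $\lambda=200\ln k$. We treat two ranges of $t$.

**Rare performances: $b\pi(t)<\lambda$.** All levels $\alpha_i(t),\beta_i(t)$ are at most $q_0=2\lambda/b$. By (11), $q_0\le1/J\le1/2$. For $\alpha\le q_0$ we have $-\ln(1-\alpha)\le(1+1/J)\alpha$, so $K_A(t)\le Z_A(t)$.

By (11) again, the probability that $P_i(q_0)\ge2$ for some $i\in B$ is at most $kq_0^2\le\varepsilon/4$. Otherwise $Z_B(t)\le K_B(t)$, because $\xi_i\le E_i$. This settles all $t$ in this range at once.

**Common performances: $b\pi(t)\ge\lambda$.** For $q\in[0,1]$, let $\Delta=1\{\xi_i\le q\}-P_i(q)$. It has mean zero. It equals $1$ with probability $e^{-q}-1+q\le q^2/2$. For $j\ge2$, it equals $1-j$ with probability at most $q^j/j!$. Otherwise it is zero.

Thus $\mathbf E[\Delta^2e^{|\Delta|}]\le C_0q^2$ for an absolute constant $C_0$, and
$$\mathbf Ee^{s\Delta}\le\exp(C_0s^2q^2)\quad\text{for }|s|\le1.$$
Sum at most $2k$ independent such variables with $q\le2\pi(t)$, and take $|s|=\lambda/(b\pi(t))$. A deviation of $b\pi(t)/16$ in a given direction has probability at most
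$$\exp\big(8C_0k\lambda^2/b^2-\lambda/16\big)\le e^{1-\lambda/16}.$$
Apart from two such events,
$$K_A(t)\le Z_A(t)+b\pi(t)/16,\qquad K_B(t)\ge Z_B(t)-b\pi(t)/16.$$

By the Chernoff bound, $Z_B(t)-Z_A(t)<b\pi(t)/8$ has probability at most $e^{-\lambda/32}$. A union bound over $\mathcal T$ shows that this range fails with probability at most $7k^3e^{-\lambda/32}\le\varepsilon/4$. The total failure probability is less than $\varepsilon$, which proves Theorem 4.

For Corollary 2, apply the theorem to an optimal $S$. Some listed team has value at least $\mathrm{OPT}-\varepsilon$. Estimate the value of every listed team by averaging $g$ over the sample performances. By Hoeffding's inequality and a union bound, all estimates are within $\varepsilon/4$ with probability at least $1-\varepsilon/2$. Choosing the highest estimate loses at most a further $\varepsilon$ in expectation. ∎

### C.4 Proof of Theorem 5

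Let $r=\lfloor k/(3000(w+\sqrt k))\rfloor$. For $1\le j\le2r$, the pool has $k$ agents of type $j$, who perform $2r+j$ or $2r-j$ with equal probability.

By the Gilbert–Varshamov bound, there is a set $\mathcal Z\subseteq\{0,1\}^r$ of size at least $e^{r/8}$ with pairwise Hamming distances at least $r/4$. Divide the $k$ places into $r$ blocks, each of size at least $k/(2r)$. For $z\in\mathcal Z$, let $S_z$ fill block $j$ with agents of type $2j-z_j$.

For $t=1,\dots,4r$, let $\Lambda_z(t)$ be the expected number of members of $S_z$ performing at least $t$. Then $\sum_t\Lambda_z(t)=2rk$. If $z_j\ne z'_j$, the vectors $\Lambda_z$ and $\Lambda_{z'}$ differ by at least $k/(4r)$ at $t=2r+2j$. Hence $\|\Lambda_z-\Lambda_{z'}\|_1\ge k/16$ for distinct codewords.

Define
$$\Phi(x)=\sum_{t=1}^{4r}C_x(t),\qquad D_z(x)=\sum_{t=1}^{4r}(\Lambda_z(t)-C_x(t))^+,$$
$$g_0=1\{\Phi>2rk+k/100\},\qquad g_z=\max\big\{g_0,\ 1\{D_z\le k/100\}\big\}.$$
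These are production functions, and they have three properties.

1. *The team $S_z$ is good for $g_z$.* Each of its counts has variance at most $k/4$, so $\mathbf ED_z\le r\sqrt k$. By Markov's inequality, its value is at least $0.9$.

2. *Every allowed team is bad for $g_0$.* A team of size at most $k+w\le2k$ has $\mathbf E(\Phi-2rk)^+\le2rw+2r\sqrt{2k}$. Its value under $g_0$ is therefore at most $0.1$.

3. *An input distinguishes at most one $g_z$ from $g_0$.* If $g_z(x)\ne g_0(x)$, then $\|C_x-\Lambda_z\|_1=\Phi(x)-2rk+2D_z(x)\le3k/100$. This cannot hold for two codewords, since $6/100<1/16$.

Run an algorithm making at most $Q$ evaluations against $g_0$, and count the realized performance of its final team as one more evaluation. For uniformly random $z$, property 3 shows that all answers agree with $g_z$ except with probability $(Q+1)/|\mathcal Z|$. Its average value on the functions $g_z$ is thus at most $0.1+(Q+1)e^{-r/8}$. Reaching $1/2$ requires $Q\ge0.4e^{r/8}-1$, which proves the theorem for small enough $c$. ∎

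### C.5 Proof of Claim 1

Let the performances be $1,\dots,2k$, with total $2\Sigma$. From each consecutive block of four, choose either the outer pair or the inner pair. This gives $2^{k/2}$ teams of size $k$ and sum $\Sigma$. Let $S^*$ be a uniformly random one.

The first project outputs $1$ if its sum exceeds $\Sigma$ or its performances dominate those of $S^*$. The second outputs $1$ if its sum is at least $\Sigma$. Otherwise each outputs $0$. The team $S^*$ and its complement achieve total output $2$, and any assignment achieving $2$ must give $S^*$ to the first project.

An evaluation of the first function differs from $1\{\text{sum}>\Sigma\}$ only at $S^*$, possibly with zeros appended. As in Appendix C.4, an algorithm with $Q$ evaluations finds $S^*$ with probability at most $(Q+1)2^{-k/2}$. ∎
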